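\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\sS}{\mathsf S}
\newcommand{\sH}{\mathsf H}
\newcommand{\sD}{\mathsf D}
\newcommand{\sR}{\mathsf R}
\newcommand{\dtv}{d_{TV}}
\newcommand{\hl}{\widehat\lambda_{N,T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\title[Exact rates for the MLE in a stochastic wave equation]{Exact rates of normal approximation for the MLE of the speed of a stochastic wave equation}
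\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum likelihood estimator (MLE) of the speed of a stochastic wave equation, computed from $N$ Fourier modes observed up to time $T$, is known to be consistent and asymptotically normal as $N,T\to\infty$. We give sharp quantitative forms of both statements. Consistency is refined to a law of the iterated logarithm in the two parameters. The total variation distance to the normal limit is $c_*/N+O(N^{-2})$, uniformly in $T\ge T_0$, with an explicit constant $c_*$. For the studentized estimator the distance has exact order $T^{-1}N^{-3/2}$, even if $N$ stays bounded, and two-sided confidence intervals have coverage error $O(T^{-2}N^{-3})$. These rates come from non-asymptotic expansions that hold, with absolute constants, for an arbitrary set of frequencies and hence in every space dimension. The main tool is an exact Stein identity produced by the scaling of time.
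\end{abstract}

\maketitle

\section{Introduction and main results}

Let $u$ solve the stochastic wave equation
\begin{equation}\label{wave}
\frac{\partial^2u}{\partial t^2}=\lambda\frac{\partial^2u}{\partial x^2}+\sigma\dot W(t),\qquad 0<t<T,\quad 0<x<\pi,
\end{equation}
driven by a cylindrical Brownian motion $W$ on $L_2((0,\pi))$, under the conditions
\begin{equation}\label{cond}
\lambda,\sigma>0,\qquad u|_{t=0}=\partial_tu|_{t=0}=0,\qquad u|_{x=0}=u|_{x=\pi}=0 .
\end{equation}
We observe the first $N$ Fourier modes $u_k$ of the solution on $[0,T]$, and $\hl$ denotes the resulting MLE of $\lambda$. We ask how accurate the normal approximation of $\hl$ is.

Liu and Lototsky \cite{LL1,LL2} proved consistency and asymptotic normality as $N\to\infty$ with $T$ fixed, allowing damping and more general operators. Delgado-Vences and Pavon-Espa\~nol \cite{DP} treated the joint limit $N,T\to\infty$, and Prakasa Rao \cite{PR} has recently studied the same estimation problem with fractional noise. For a single undamped oscillator and $T\to\infty$, Lin and Lototsky \cite{LinL} found a non-Gaussian limit law. Local and discrete observations of hyperbolic equations are studied in \cite{Zi,TZ,TTZ}. Berry--Esseen bounds for the spectral MLE are available for parabolic equations \cite{MP,KP,DA}, where every mode is ergodic. The modes of \eqref{wave} are not ergodic, and the only rate we know of in this case is implicit in \cite{DP}: the Malliavin--Stein computation made there bounds the total variation distance between the normalized score and the normal law by $O(N^{-1/2})$.

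Let $\cN$ be a standard normal variable with density $\phi$, and write $p_F$ for the density of a random variable $F$. With $J_{N,T}=\sum_{k\le N}k^4\int_0^Tu_k^2\,dt$, put
\[
Y^\circ_{N,T}=\frac{TN^{3/2}}{\sqrt{12\lambda}}(\hl-\lambda),\qquad
Z_{N,T}=\frac{\sqrt{J_{N,T}}}{\sigma}(\hl-\lambda),
\]
and $L_{N,T}=\log\log(N+3)+\log\log(T+3)$. Our main result is the following.

\begin{theorem}\label{main}
Assume \eqref{cond}, fix $T_0>0$, and let $N\ge1$, $T\ge T_0$. The constants below depend only on $\lambda$ and $T_0$.
\begin{enumerate}
\item[(i)] With probability one, as $N+T\to\infty$,
\[
\limsup\frac{|Z_{N,T}|}{\sqrt{2L_{N,T}}}=1,\qquad
\hl-\lambda=O\Big(\frac{\sqrt{L_{N,T}}}{TN^{3/2}}+\frac{L_{N,T}}{TN^2}\Big).
\]
\item[(ii)] We have
\begin{equation}\label{main-exp}
\int_\R\Big|p_{Y^\circ_{N,T}}(y)-\phi(y)\Big(1+\frac{3(y^4-7y^2+4)}{20N}+\frac{\sqrt3\,(y^3-y)}{\sqrt\lambda\,TN^{3/2}}\Big)\Big|\,dy\le\frac C{N^2},
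\end{equation}
and
\begin{equation}\label{main-tv}
\dtv(Y^\circ_{N,T},\cN)=\frac{c_*}N+O(N^{-2}),\qquad c_*=\frac3{40}\bE|\cN^4-7\cN^2+4|\approx0.263 .
\end{equation}
Along a sequence with $N+T\to\infty$, $Y^\circ_{N,T}$ converges in distribution to $\cN$ if and only if $N\to\infty$.
\item[(iii)] The studentized error satisfies
\begin{equation}\label{main-stud}
\dtv(Z_{N,T},\cN)\le\frac C{TN^{3/2}},\qquad \dtv(Z_{N,T}^2,\cN^2)\le\frac C{T^2N^3}.
\end{equation}
The first bound is attained, up to a constant factor, whenever $N+T$ is large, and
\[
TN^{3/2}\,\dtv(Z_{N,T},\cN)\longrightarrow\sqrt{\frac3{2\pi\lambda}}\quad\text{as }N\to\infty,\text{ uniformly in }T .
\]
The second bound is attained, up to a constant factor, whenever $\sqrt\lambda\,T\in\pi\mathbb N$ and $N$ is large.
\end{enumerate}
\end{theorem}

The method does not depend on the spectrum of $-\partial_x^2$. Replace this operator by any positive operator that has an orthonormal eigenbasis, with eigenvalues $\nu_k^2>0$, and replace $k$ by $\nu_k$ in $J_{N,T}$. Let $I=\lambda^2\sigma^{-2}\bE J_{N,T}$ be the Fisher information for $\log\lambda$. For some statements we assume
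\begin{equation}\label{weyl}
\nu_k\asymp k^\beta\ \text{ for some }\beta>0,\qquad T\ge T_0 .
\end{equation}
By Weyl's law, this holds with $\beta=1/d$ for the Dirichlet Laplacian on a smooth bounded domain of $\R^d$.

\begin{theorem}\label{general}
There is an absolute constant $C$ such that, for all $N\ge1$ and all positive $\lambda,\sigma,T,\nu_1,\dots,\nu_N$,
\[
\dtv(Z_{N,T},\cN)\le CI^{-1/2},\qquad \dtv(Z_{N,T}^2,\cN^2)\le CI^{-1}.
\]
Under \eqref{weyl}, $\dtv(Z_{N,T},\cN)\asymp T^{-1}N^{-\beta-1/2}$ when $N+T$ is large, and
\[
\dtv\Big(\frac{\sqrt I}\lambda(\hl-\lambda),\cN\Big)\asymp\frac1N+\frac1{TN^{\beta+1/2}}\qquad\text{when $N$ is large.}
\]
\end{theorem}

For comparison, here is the result that Theorem \ref{main} sharpens.

\begin{theorem}[{\cite[Theorem 1.1]{DP}}]\label{old}
Under \eqref{cond}, as $N,T\to\infty$, $\hl\to\lambda$ almost surely and $Y^\circ_{N,T}\to\cN$ in distribution.
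\end{theorem}

Part (i) of Theorem \ref{main} gives a rate for the first assertion, and it requires only one of $N,T$ to grow. Part (ii) shows that the error in the second assertion has order exactly $1/N$. This is the square of the bound that the argument of \cite{DP} gives for the score, and a longer observation time does not reduce it. Part (iii) shows that studentization removes this limitation. In particular, the interval $\hl\pm z\sigma J_{N,T}^{-1/2}$ has its nominal level up to $O(T^{-2}N^{-3})$, even if only one mode is observed. We do not treat damping or discrete sampling.

Two earlier ideas lie behind the proof. First, the randomly normalized estimator of the frequency of a complex Ornstein--Uhlenbeck process is exactly normal; see Arat\'o, Kolmogorov and Sinai \cite{AKS} and \cite[Chapter 17]{LS}. A real oscillator has the corresponding rotational symmetry only approximately. Second, Woodroofe \cite{Wo} (see also \cite{WW}) expanded the law of a studentized MLE by combining Stein's identity with differentiation in the parameter. His expansions hold after averaging over the parameter. In our model a change of $\lambda$ amounts to a change of $T$, so derivatives in the parameter can be computed by stochastic calculus, and no averaging is needed. To reach the second order we differentiate once at the final time and once at the initial time.

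Section \ref{sec-frame} sets up the model. In Section \ref{sec-mle} we prove the law of the iterated logarithm and then the non-asymptotic expansions. Section \ref{sec-rates} derives the exact rates. Several technical proofs are collected in Appendix \ref{app-proofs}, and the facts we need on Wiener chaos are in Appendix \ref{app-chaos}.

\section{Framework}\label{sec-frame}

We work with arbitrary frequencies $\nu_k>0$; equation \eqref{wave} is the case $\nu_k=k$. The modes solve
\begin{equation}\label{modes}
du_k=v_k\,dt,\qquad dv_k=-\lambda\nu_k^2u_k\,dt+\sigma\,dw_k,\qquad u_k(0)=v_k(0)=0,
\end{equation}
where the $w_k$ are independent standard Brownian motions (see \cite{LL1,LL2}). Only \eqref{modes} is used, so it does not matter whether the full solution is a function or a distribution. Put $\ell_k=\sqrt\lambda\,\nu_k$, $\omega_k=\ell_kT$, and
\begin{equation}\label{eta}
\eta_k(t)=\frac{\ell_k^2}\sigma u_k(t)=\ell_k\int_0^t\sin(\ell_k(t-s))\,dw_k(s).
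\end{equation}
It\^o's isometry gives
\begin{equation}\label{cov}
\bE\,\eta_k(t)\eta_k(s)=\frac{\ell_k^2s}2\cos(\ell_k(t-s))-\frac{\ell_k}2\cos(\ell_kt)\sin(\ell_ks),\qquad s\le t .
\end{equation}
Three functionals of each mode will appear:
\[
M_k=-\int_0^T\eta_k\,dw_k,\qquad Q_k=\int_0^T\eta_k^2\,dt,\qquad T\eta_k(T)^2 .
\]

\begin{lemma}\label{scaling}
The joint law of these three variables depends only on $\omega_k$.
\end{lemma}

\begin{proof}
The process $\sqrt T\eta_k(Tt)$, $t\in[0,1]$, is given by \eqref{eta} with frequency $\omega_k$ and Brownian motion $T^{-1/2}w_k(Tt)$. Its three functionals on $[0,1]$ equal those of $\eta_k$ on $[0,T]$.
\end{proof}

Define $K_\omega f(t)=\omega\int_0^t\sin(\omega(t-s))f(s)\,ds$ on $L_2((0,1))$. After the rescaling above, $Q_k$ is the Gaussian quadratic form of the operator $K_{\omega_k}^*K_{\omega_k}$. Moreover, $aM_k+b(Q_k-\bE Q_k)$ is the double Wiener integral of the kernel of $A_{\omega_k}(a,b)$, where
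\[
A_\omega(a,b)=-\tfrac a2(K_\omega+K_\omega^*)+bK_\omega^*K_\omega .
\]
Let $s_1\ge s_2\ge\cdots$ denote singular values, and set
\[
\iota(\omega)=\frac{\omega^2-\sin^2\omega}4\asymp\frac{\omega^4}{1+\omega^2}.
\]
The next lemma is proved in Appendix \ref{app-proofs}.

\begin{lemma}\label{singular}
There are constants $c,c_n>0$ such that, for all $\omega>0$, $n\ge1$ and $a,b\in\R$,
\[
s_n(K_\omega)\ge\frac{c\,\omega^2}{n^2+n\omega},\qquad
s_n(A_\omega(a,b))^2\ge c_n\big(a^2\iota(\omega)+b^2\iota(\omega)^2\big).
\]
\end{lemma}

Constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ are absolute, apart from any dependence shown by subscripts. When \eqref{weyl} is assumed, they may also depend on $\lambda$, $T_0$ and the sequence $(\nu_k)$.

\section{The maximum likelihood estimator}\label{sec-mle}

We drop the indices $N,T$ when no confusion can arise. The MLE is $\hl=B/J$, where
\[
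J=\sum_{k=1}^N\nu_k^4\int_0^Tu_k^2\,dt,\qquad B=-\sum_{k=1}^N\nu_k^2\int_0^Tu_k\,dv_k .
\]
By \eqref{modes},
\begin{equation}\label{MQ}
M:=\frac\lambda{\sigma^2}(B-\lambda J)=\sum_{k=1}^NM_k,\qquad Q:=\frac{\lambda^2}{\sigma^2}J=\sum_{k=1}^NQ_k .
\end{equation}
Let $\bP_{\theta\lambda}$ be the law of the observations when the parameter is $\theta\lambda$. We regard $M$ and $Q$ as fixed statistics, defined with the value $\lambda$. Girsanov's theorem (\cite[Chapter 7]{LS}, \cite[Section 3]{DP}) gives
\begin{equation}\label{LR}
\frac{d\bP_{\theta\lambda}}{d\bP_\lambda}=\exp\Big((\theta-1)M-\frac{(\theta-1)^2}2Q\Big).
\end{equation}
Put $I_k=\bE Q_k$, so that $I=\sum_kI_k$, and let $\rho_k=I_k/I$ and $r^2=\sum_k\rho_k^2\le1$. We use the normalized variables
\[
X=\frac M{\sqrt I},\qquad U=\frac QI,\qquad P=\frac TI\sum_{k=1}^N\eta_k(T)^2 .
\]
Then $\bE X=0$, $\bE X^2=\bE U=1$, and
\[
Z=\frac M{\sqrt Q}=\frac X{\sqrt U},\qquad Y:=\frac{\sqrt I}\lambda(\hl-\lambda)=\frac Z{\sqrt U}.
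\]

\begin{lemma}\label{moments}
We have $I_k=\iota(\omega_k)$ and
\[
T\,\bE\eta_k(T)^2=\tfrac12(\omega_k^2-\omega_k\sin\omega_k\cos\omega_k)\le CI_k,\qquad \Var Q_k=\frac{\omega_k^4}{24}+O(\omega_k^3).
\]
Moreover, $\bE P\le C$, $\|U-1\|_{L^p}+\|P-\bE P\|_{L^p}\le C_pr$ for $p<\infty$, and
\[
|\bE(U-1)^3|+r^4\le C\sum_k\rho_k^3 .
\]
\end{lemma}

\begin{proof}
We may take $T=1$. The two means follow from \eqref{cov}. The second equals $\omega_k^2\int_0^1\sin^2(\omega_kt)\,dt\le\min(\omega_k^2,\omega_k^4)\le CI_k$. Since $\Var Q_k=2\iint(\bE\eta_k(t)\eta_k(s))^2\,ds\,dt$, for $\omega_k\ge1$ we get
\[
\Var Q_k=\omega_k^4\iint_{s<t}s^2\cos^2(\omega_k(t-s))\,ds\,dt+O(\omega_k^3)=\frac{\omega_k^4}{24}+O(\omega_k^3).
\]
For $\omega_k<1$ it suffices to note that $\Var Q_k\le2I_k^2$. By \eqref{cumul} and independence, the $j$-th cumulants of $U$ and $P$ are at most $C_j\sum_k\rho_k^j$. The remaining claims follow from \eqref{hyper} and from $r^4\le(\sum\rho_k)(\sum\rho_k^3)$.
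\end{proof}

Under \eqref{weyl} we therefore have $I_k\asymp T^2k^{2\beta}$ and
\begin{equation}\label{orders}
I\asymp T^2N^{2\beta+1},\qquad r^2\asymp N^{-1},\qquad \sum_k\rho_k^3\asymp N^{-2}.
\end{equation}

We begin with the almost sure behavior. The proof combines Cairoli's device of applying Doob's inequality in each parameter with the usual discretization of exponential martingales.

\begin{theorem}\label{LIL}
Assume \eqref{weyl}. With probability one, as $N+T\to\infty$,
\[
\limsup\frac{|Z_{N,T}|}{\sqrt{2L_{N,T}}}=1,\qquad
\hl-\lambda=O\bigg(\frac{\sqrt{L_{N,T}(1+L_{N,T}/N)}}{TN^{\beta+1/2}}\bigg).
\]
\end{theorem}

\begin{proof}
For $i,j\ge0$, consider the block $2^i\le N\le2^{i+1}$, $2^jT_0\le T\le2^{j+1}T_0$. Let $\bar I$ be the value of $I$ at its lower corner, and let $\bar L=\log(i+2)+\log(j+2)$. On the block, $I\asymp\bar I$ and $L_{N,T}=\bar L+O(1)$. Note that $\sum_{i,j}\bar L^3e^{-(1+\varepsilon)\bar L}<\infty$ for every $\varepsilon>0$.

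\emph{Step 1: the size of $Q$.} Let $(N,T)$ be the lower corner. The variable $U$ is a convex combination of squares of standard normal variables, so $\bE e^{U/4}\le\sqrt2$ by Jensen's inequality. Hence $\bP(Q>8\bar L\bar I)\le\sqrt2e^{-2\bar L}$.

Next let $n=\lceil8\bar L/N\rceil$. Then $n\le CT$, so Lemma \ref{singular} gives $s_n(K_{\omega_k})\ge cTN^\beta/n$ for $N/2\le k\le N$. Thus $Q\ge cT^2N^{2\beta}n^{-2}\Xi$, where $\Xi$ is chi-square with $n'\ge nN/2\ge4\bar L$ degrees of freedom. Chernoff's bound gives $\bP(\Xi\le e^{-2}n')\le e^{-n'/2}\le e^{-2\bar L}$.

Since $Q$ increases in $N$ and in $T$, the Borel--Cantelli lemma shows that almost surely, on all but finitely many blocks,
\begin{equation}\label{Qbounds}
\frac{c\,\bar I}{1+\bar L/N}\le Q_{N,T}\le C\bar L\bar I .
\end{equation}

\emph{Step 2: a maximal inequality.} For $|a|\le1/2$, let $\mathcal E_{N,T}=\exp(aM_{N,T}-a^2Q_{N,T}/2)$. By \eqref{LR} and independence, this is a mean one martingale in $T$ for each $N$, and in $N$ for each $T$. Let $(N',T')$ be the upper corner of the block. Then $\max_{N\le N'}\mathcal E_{N,T}$ is a continuous submartingale in $T$. Doob's weak inequality in $T$ and his $L\log L$ inequality in $N$ give
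\[
\bP\Big(\sup_{N\le N',\,T\le T'}\mathcal E_{N,T}\ge e^b\Big)\le e^{-b}\,\bE\max_{N\le N'}\mathcal E_{N,T'}\le Ce^{-b}\big(1+\bE\,\mathcal E_{N',T'}\log\mathcal E_{N',T'}\big).
\]
Under $\bP_{(1+a)\lambda}$ the variable $M-aQ$ is centered. The last expectation therefore equals $\frac{a^2}2\bE_{(1+a)\lambda}Q_{N',T'}\le Ca^2\bar I$.

\emph{Step 3: the upper bound.} Fix $\varepsilon\in(0,1)$ and take $b=(1+\varepsilon)\bar L$. When \eqref{Qbounds} holds, $a_*=\sqrt{2b/Q_{N,T}}$ and $2a_*$ both lie in a deterministic interval $[c\bar I^{-1/2},C\bar L\bar I^{-1/2}]$. This interval is contained in $(0,1/2]$ for all but finitely many blocks. Apply Step 2 to every $a$ such that $|a|$ is an integer power of $1+\varepsilon$ in this interval. The probabilities add up to at most $C_\varepsilon\bar L^3e^{-(1+\varepsilon)\bar L}$, which is summable over the blocks.

Hence almost surely, on all but finitely many blocks, $|M|\le aQ/2+b/a$ for all these $a>0$. Choosing $a\in[a_*,(1+\varepsilon)a_*]$ gives $|Z_{N,T}|\le(1+\varepsilon)^{3/2}\sqrt{2\bar L}$. So the upper limit is at most $1$. The bound on $\hl-\lambda=\lambda Z/\sqrt Q$ follows from \eqref{Qbounds}.

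\emph{Step 4: the lower bound.} For fixed $N$, $M_{N,T}$ is a continuous martingale in $T$ with bracket $Q_{N,T}$. By \eqref{Qbounds}, $Q_{N,T}\to\infty$ and $\log\log Q_{N,T}\sim L_{N,T}$. The law of the iterated logarithm for time-changed Brownian motion gives $\limsup_{T\to\infty}|Z_{N,T}|/\sqrt{2L_{N,T}}=1$.
\end{proof}

\subsection{Normal approximation through a Stein identity}

We first record that the law of $(X,U)$ is smooth, uniformly in all parameters. Let $\cC_n$ be the sum of the Wiener chaoses of order at most $n$, and put $\varpi(x,q)=1+|x|+q+q^{-1}$ on $\R\times(0,\infty)$. The following lemma is proved in Appendix \ref{app-proofs}.

\begin{lemma}\label{smooth}
For $G\in\cC_n$, the signed measure $A\mapsto\bE[G\mathbf 1_A(X,U)]$ has a smooth density $\pi_G$, and for all $j,m\ge0$,
\[
\int_0^\infty\!\!\int_\R|\partial_x^j\pi_G|\,\varpi^m\,dx\,dq\le C_{n,j,m}\|G\|_{L^2}.
\]
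In particular, $Y$ and $Z$ have densities, and $\bE\,\varpi(X,U)^m\le C_m$.
\end{lemma}

Call a smooth function on $\R\times(0,\infty)$ \emph{tempered} if it and each of its derivatives are bounded by a multiple of some power of $\varpi$. On such functions $f(x,q)$ define
\[
\sS=x-q\partial_x,\qquad \sH=\partial_q+\tfrac12\partial_x^2,\qquad \sD=x\partial_x+2q\partial_q .
\]
Direct computation shows that
\begin{equation}\label{commute}
\sH\sS=\sS\sH,\qquad \sD\sS=\sS(\sD+1).
\end{equation}
If $X$ were conditionally centered normal with variance $U$, then $\bE\,\sS f(X,U)$ would vanish. The next proposition computes this expectation exactly.

\begin{proposition}\label{stein}
For tempered $f$, with all functions evaluated at $(X,U)$,
\begin{align}
\sqrt I\;\bE[\sS f]&=\bE\big[\tfrac12P\,\sH f-\sD f\big],\label{S1}\\
I\;\bE[\sS^2f]&=\sum_{i+j\le4}\bE\big[G_{ij}\,\partial_x^i\partial_q^jf\big].\label{S2}
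\end{align}
Here the variables $G_{ij}\in\cC_4$ do not depend on $f$, and $\|G_{ij}\|_{L^2}\le C$.
\end{proposition}

\begin{proof}
By Lemma \ref{smooth} and a cutoff argument, we may assume that $f$ has compact support. Keep the number $I$ fixed, and define for $t>0$
\[
X_t=\frac{M_{N,t}}{\sqrt I},\qquad U_t=\frac{Q_{N,t}}I,\qquad P_t=t\,\frac{dU_t}{dt}.
\]
At $t=T$ these are $X,U,P$.

\emph{Step 1: exchanging $\lambda$ for $T$.} If $\lambda$ is replaced by $\theta\lambda$ in the definitions \eqref{MQ}, the statistics $M$ and $Q$ become $\theta M+\theta(1-\theta)Q$ and $\theta^2Q$. By Lemma \ref{scaling}, the parameters $(\theta\lambda,T)$ and $(\lambda,\sqrt\theta\,T)$ give the same law to the three functionals. With \eqref{LR} we obtain, for $n=0,1$,
\begin{multline*}
\bE\Big[(\theta^2P)^nf\big(\theta X+\theta(1-\theta)\sqrt I\,U,\ \theta^2U\big)\,e^{(\theta-1)\sqrt IX-(\theta-1)^2IU/2}\Big]\\
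=\bE\big[P_t^nf(X_t,U_t)\big]\Big|_{t=\sqrt\theta\,T}.
\end{multline*}
For $\theta$ near $1$, the integrand on the left vanishes unless $(X,U)$ lies in a fixed compact set. We may thus differentiate at $\theta=1$, which gives
\begin{equation}\label{master}
\bE\big[P^n\big(\sqrt I\,\sS+\sD+2n\big)f\big]=\frac T2\,\frac d{dt}\bE\big[P_t^nf(X_t,U_t)\big]\Big|_{t=T}.
\end{equation}
The process $X_t$ is a martingale with bracket $U_t$. For $n=0$, It\^o's formula shows that the right side is $\frac12\bE[P\,\sH f]$. This proves \eqref{S1}.

\emph{Step 2: differentiating at the initial time.} For $n=1$, It\^o's formula would produce $d\eta_k/dt$, and with it a large factor $\omega_k$. We avoid this by lengthening the time interval at its left end. Put $a_k(t)=\sqrt T\ell_k\sin(\ell_kt)$, and for $y\in\R^N$ let $\eta_k^y=\eta_k+y_ka_k$ and
\[
X^y=X-\frac1{\sqrt I}\sum_ky_k\int_0^Ta_k\,dw_k,\quad U^y=\frac1I\sum_k\int_0^T(\eta_k^y)^2dt,\quad P^y=\frac TI\sum_k\eta_k^y(T)^2 .
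\]
Set $F(y)=P^yf(X^y,U^y)$.

Extend the $w_k$ to negative times and start the system \eqref{modes} from rest at time $-\tau T$, where $\tau>0$ is small. Take $y_k=T^{-1/2}(w_k(0)-w_k(-\tau T))$. These are independent centered normal variables of variance $\tau$, independent of the noise on $[0,T]$. The new rescaled mode satisfies
\[
\ell_k\int_{-\tau T}^t\sin(\ell_k(t-s))\,dw_k(s)=
\begin{cases}O(\tau^{3/2}),&-\tau T\le t\le0,\\ \eta_k^y(t)+O(\tau^{3/2}),&0\le t\le T.\end{cases}
\]
The errors are meant in every $L^p$, uniformly in $t$. Their constants may depend on all parameters, since we only use them to compute a derivative. By time homogeneity, $(X_t,U_t,P_t)$ at $t=(1+\tau)T$ has the law of $(X^y,U^y,(1+\tau)P^y)+O(\tau^{3/2})$.

The third derivatives of $F$ are bounded by a polynomial in $|y|$ whose coefficients have all moments. Taylor's formula in $y$ therefore gives
\[
\bE\big[P_tf(X_t,U_t)\big]\Big|_{t=(1+\tau)T}=(1+\tau)\,\bE\big[F(0)+\tfrac\tau2\Delta F(0)\big]+O(\tau^{3/2}).
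\]
Inserting the resulting derivative in \eqref{master}, we get
\begin{equation}\label{S3}
\sqrt I\;\bE[P\,\sS f]=\bE\big[\tfrac14\Delta F(0)-P(\sD+\tfrac32)f\big].
\end{equation}

\emph{Step 3: the coefficients.} With all $y$-derivatives taken at $y=0$,
\begin{align*}
\Delta F(0)={}&(\Delta P)f+2\nabla P\cdot(f_x\nabla X+f_q\nabla U)\\
&+P\big(f_q\Delta U+f_{xx}|\nabla X|^2+2f_{xq}\nabla X\cdot\nabla U+f_{qq}|\nabla U|^2\big).
\end{align*}
We have $\int_0^Ta_k^2\,dt=T\,\bE\eta_k(T)^2\le CI_k$ and $Ta_k(T)^2=\omega_k^2\sin^2\omega_k\le CI_k$. Hence the constants $\Delta U$ and $\Delta P$ are at most $C$. By It\^o's isometry and the Cauchy--Schwarz inequality,
\[
\bE|\nabla X|^2\le C,\qquad |\nabla U|^2\le CU,\qquad |\nabla P|^2\le CP .
\]
Thus $X$, $U$, $P$ and all inner products of the three gradients are elements of $\cC_2$ with bounded $L^1$ norm. By \eqref{hyper}, their $L^4$ norms are bounded too.

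Finally, apply \eqref{S1} to $\sS f$ and use \eqref{commute}:
\[
I\,\bE[\sS^2f]=\tfrac12\sqrt I\,\bE[P\,\sS\sH f]-\sqrt I\,\bE[\sS(\sD+1)f].
\]
Apply \eqref{S3} to $\sH f$ in the first term and \eqref{S1} to $(\sD+1)f$ in the second. The result involves derivatives of $f$ of order at most four. Each coefficient is a bounded linear combination of products of at most two of the variables just listed. This proves \eqref{S2}.
\end{proof}

To use Proposition \ref{stein} with test functions whose derivatives are not controlled, we pass to the coordinates $(z,q)$, $z=x/\sqrt q$. This change preserves tempered functions and transforms the operators as follows:
\begin{equation}\label{coords}
\partial_x\to q^{-1/2}\partial_z,\qquad \partial_q\to\partial_q-\frac z{2q}\partial_z,\qquad \sS\to\sqrt q\,\delta,\quad\text{where }\delta=z-\partial_z .
\end{equation}
For tempered $g(z,q)$, let
\[
\Pi g(q)=\bE g(\cN,q),\qquad \sR g(z,q)=\frac1{\phi(z)}\int_z^\infty\big(g(s,q)-\Pi g(q)\big)\phi(s)\,ds .
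\]
This is the usual solution of Stein's equation $\delta\sR g=g-\Pi g$; see \cite[Chapter 3]{NP}. Define
\[
\|g\|_m=\inf\Big\{\sum_{j=0}^m\sup\frac{|F_j|}{\varpi^m}\ :\ g=\sum_{j=0}^m\partial_z^jF_j,\ F_j\text{ tempered}\Big\}\in[0,\infty].
\]
Call a linear operator $A$ on tempered functions \emph{tame} if for every $m$ there are $m'$ and $C_m$ such that $\|Ag\|_{m'}\le C_m\|g\|_m$. Sums and compositions of tame operators are tame. The next lemma is also proved in Appendix \ref{app-proofs}.

\begin{lemma}\label{tame}
The operators $\partial_z$ and $\sR$, and multiplication by $z$ and by $q^{\pm1/2}$, are tame, and $\sR$ commutes with $\partial_q$. For $G\in\cC_n$ and tempered $g$,
\begin{equation}\label{duality}
|\bE[G\,g(Z,U)]|\le C_{n,m}\|G\|_{L^2}\|g\|_m .
\end{equation}
\end{lemma}

\begin{proposition}\label{twoterm}
For tempered $g$ and every $m$,
\[
\Big|\bE g(Z,U)-\bE\,\Pi g(U)-\bE\big[Z\,\Pi(zg)(U)\big]\Big|\le\frac{C_m}I\max_{j\le4}\|\partial_q^jg\|_m .
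\]
\end{proposition}

\begin{proof}
Let $h=\sR^2g$. Solving Stein's equation twice gives $g=\Pi g+z\,\Pi\sR g+\delta^2h$. Gaussian integration by parts gives $\Pi(zg)=\Pi(z\,\delta\sR g)=\Pi\sR g$. So the quantity to be bounded is $\bE\,\delta^2h(Z,U)$.

By \eqref{coords}, this equals $\bE\,\sS^2f(X,U)$ for $f(x,q)=q^{-1}h(x/\sqrt q,q)$. Again by \eqref{coords}, each $\partial_x^i\partial_q^jf$ with $i+j\le4$ is, in the coordinates $(z,q)$, a sum of fixed tame operators applied to the functions $\partial_q^lh=\sR^2\partial_q^lg$, $l\le4$. The claim follows from \eqref{S2} and \eqref{duality}.
\end{proof}

We can now state the non-asymptotic expansions. Their coefficients are $\mu=\bE Z$, $V=\Var U$ and
\begin{equation}\label{gamma}
\gamma=\frac{2-\frac12\bE P}{\sqrt I}=\frac1{4I^{3/2}}\sum_{k=1}^N\big(\omega_k^2+\omega_k\sin\omega_k\cos\omega_k-2\sin^2\omega_k\big).
\end{equation}
Taking $f=q^{-1/2}$ in \eqref{S1}, we find
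\begin{equation}\label{mu}
\mu=I^{-1/2}\,\bE\big[U^{-1/2}-\tfrac14PU^{-3/2}\big],\qquad\text{so that }|\mu|\le CI^{-1/2}.
\end{equation}

\begin{theorem}\label{expansions}
Let $\cN$ be independent of $U$. There is an absolute constant $C$ such that, for all $N\ge1$ and all positive $\lambda,\sigma,T,\nu_1,\dots,\nu_N$,
\begin{gather}
\int_\R(1+z^4)\,\big|p_Z(z)-\phi(z)(1+\mu z)\big|\,dz\le\frac CI,\label{EZ}\\
\dtv\big(Y,\cN/\sqrt U\big)\le\frac C{\sqrt I},\label{mix}\\
\int_\R\Big|p_Y(y)-\phi(y)\Big(1+\frac\gamma2(y^3-y)+\frac V8(y^4-2y^2-1)\Big)\Big|\,dy\le C\Big(\frac1I+\sum_k\rho_k^3\Big).\label{EY}
\end{gather}
\end{theorem}

\begin{proof}
For \eqref{EZ}, apply Proposition \ref{twoterm} to $g=\chi(z)$, where $\chi\in C_c^\infty(\R)$ and $|\chi|\le1+z^4$. Then $\|g\|_4\le1$ and $\partial_qg=0$, and it remains to take the supremum over $\chi$.

Now let $\chi\in C_c^\infty(\R)$ with $|\chi|\le1$, and take $g(z,q)=\chi(z/\sqrt q)$, so that $g(Z,U)=\chi(Y)$. Since $\partial_qg=-\frac z{2q}\partial_zg$, each $\partial_q^jg$ is obtained from $g$ by a fixed tame operator. As $\|g\|_0\le1$, we have $\max_{j\le4}\|\partial_q^jg\|_m\le C$ for an absolute $m$. Put
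\[
\phi_q(y)=\sqrt q\,\phi(\sqrt q\,y),\qquad g_0(q)=\int\chi\,\phi_q\,dy,\qquad g_1(q)=\int y\,\chi\,\phi_q\,dy .
\]
Then $\Pi g=g_0$ and $\Pi(zg)=\sqrt q\,g_1$. Proposition \ref{twoterm}, followed by \eqref{S1} for $f=g_1(q)$, yields
\begin{equation}\label{chiY}
\begin{split}
\bE\chi(Y)&=\bE g_0(U)+\bE[Xg_1(U)]+O(I^{-1})\\
&=\bE g_0(U)+I^{-1/2}\,\bE[Hg_1'(U)]+O(I^{-1}),\qquad H=\tfrac12P-2U .
\end{split}
\end{equation}
We have $|g_0^{(j)}(q)|\le C_jq^{-j}$ and $|g_1^{(j)}(q)|\le C_jq^{-j-1/2}$, and $U^{-1}$ has bounded moments of all orders. This gives \eqref{mix} when $I\ge1$. For $I<1$, \eqref{mix} is trivial.

Expand around $q=1$, bounding the remainders by H\"older's inequality and Lemma \ref{moments}. Taylor's formula with a fourth order remainder gives
\[
\bE g_0(U)=g_0(1)+\tfrac12g_0''(1)V+O\Big(\sum_k\rho_k^3\Big).
\]
In the same way, $\bE g_1'(U)=g_1'(1)+O(r^2)$ and $\Cov(H,g_1'(U))=O(r^2)$. Since $\bE H=-\gamma\sqrt I=O(1)$, we obtain
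\[
I^{-1/2}\,\bE[Hg_1'(U)]=-\gamma g_1'(1)+O(I^{-1/2}r^2),
\]
and $2I^{-1/2}r^2\le I^{-1}+r^4$. Finally, at $q=1$,
\begin{equation}\label{dphi}
\partial_q\phi_q=\tfrac12(1-y^2)\phi,\qquad \partial_q^2\phi_q=\tfrac14(y^4-2y^2-1)\phi .
\end{equation}
Substituting in \eqref{chiY} and taking the supremum over $\chi$ proves \eqref{EY}.
\end{proof}

\section{Exact rates of convergence}\label{sec-rates}

\subsection{Technical lemmas}

The lower bounds require the asymptotics of the first two moments of $Z$. Both lemmas below are proved in Appendix \ref{app-proofs}.

\begin{lemma}\label{mean}
Assume \eqref{weyl}. If $N$ is fixed and $T\to\infty$, then $U$ converges in distribution to a positive, non-constant random variable. As $N+T\to\infty$,
\[
\mu\sim\tfrac12\,\bE Q^{-1/2}\asymp I^{-1/2}.
\]
As $N\to\infty$, $\mu\sqrt I\to1/2$ uniformly in $T$.
\end{lemma}

\begin{lemma}\label{second}
If $\omega_k\in\pi\mathbb N$ for all $k\le N$, then $I(\bE Z^2-1)=\frac12+O(r)$.
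\end{lemma}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{general}]
By \eqref{EZ},
\begin{equation}\label{tvZ}
\dtv(Z,\cN)=\frac{|\mu|}{\sqrt{2\pi}}+O(I^{-1}).
\end{equation}
With \eqref{mu}, this gives the first bound, which is trivial for $I<1$. With Lemma \ref{mean} and \eqref{orders}, it gives the exact order under \eqref{weyl}.

Let $e$ be the even part of $p_Z-\phi$. The term $\mu z\phi$ in \eqref{EZ} is odd, so
\begin{equation}\label{even}
\dtv(Z^2,\cN^2)=\frac12\int|e|\,dz,\qquad \int(1+z^4)|e|\,dz\le\frac CI .
\end{equation}
This proves the second bound.

Assume \eqref{weyl} and let $N\to\infty$. By Lemma \ref{moments} and \eqref{gamma}, uniformly in $T$,
\[
\gamma\sim I^{-1/2},\qquad V\sim\frac23\,\frac{\sum\omega_k^4}{(\sum\omega_k^2)^2}\asymp\frac1N .
\]
The two polynomials in \eqref{EY} are linearly independent, so the correction to $\phi$ has $L^1$ norm of order $\gamma+V$. The remainder is $O(I^{-1}+N^{-2})=o(\gamma+V)$, and the last claim follows.
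\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Here $\omega_k=\sqrt\lambda\,Tk$ and $\beta=1$. Part (i) is Theorem \ref{LIL}.

(ii) By Lemma \ref{moments} and \eqref{gamma},
\begin{gather*}
b:=\frac{12I}{\lambda T^2N^3}=1+\frac3{2N}+O(N^{-2}),\qquad b\asymp1,\\
V=\frac6{5N}+O(N^{-2}),\qquad \frac\gamma2=\frac{\sqrt3}{\sqrt\lambda\,TN^{3/2}}+O(N^{-5/2}).
\end{gather*}
The variable $Y^\circ=Y/\sqrt b$ has density $\sqrt b\,p_Y(\sqrt b\,y)$. We apply this dilation, which preserves $L^1$ norms, to \eqref{EY}, whose right side is $O(N^{-2})$. By \eqref{dphi}, it turns $\phi$ into $\phi(y)(1+\frac3{4N}(1-y^2))$ up to $O(N^{-2})$ in $L^1$. It changes the two correction terms by $O(N^{-2})$. Since
\[
\tfrac3{20}(y^4-2y^2-1)+\tfrac34(1-y^2)=\tfrac3{20}(y^4-7y^2+4),
\]
we obtain \eqref{main-exp}.

Let $h_4=y^4-7y^2+4$ and $h_3=y^3-y$. The first is even and has only simple zeros, and the second is odd and of lower degree. Hence, for bounded $\varepsilon\ge0$,
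\[
\int|h_4+\varepsilon h_3|\,\phi\,dy=\int\max(|h_4|,\varepsilon|h_3|)\,\phi\,dy=\int|h_4|\,\phi\,dy+O(\varepsilon^2).
\]
The correction in \eqref{main-exp} is $\frac3{20N}(h_4+\varepsilon h_3)\phi$ with $\varepsilon=O(N^{-1/2})$. This proves \eqref{main-tv}, and with it convergence to $\cN$ when $N\to\infty$.

If $N$ does not tend to infinity, pass to a subsequence on which $N$ is constant and $T\to\infty$. By \eqref{mix} and Lemma \ref{mean}, $Y^\circ$ converges in distribution to $\cN/\sqrt{U'}$, where $U'$ is positive, non-constant and independent of $\cN$. The characteristic function of the limit is $\bE e^{-t^2/(2U')}$. By uniqueness of Laplace transforms, it is not Gaussian.

(iii) The bounds \eqref{main-stud} and the first lower bound are contained in Theorem \ref{general}. The limiting constant follows from \eqref{tvZ}, Lemma \ref{mean} and $I\sim\lambda T^2N^3/12$. Finally, let $\sqrt\lambda\,T\in\pi\mathbb N$ and let $N$ be large. By Lemma \ref{second}, the Cauchy--Schwarz inequality and \eqref{even},
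\[
\frac1{16I^2}\le\Big(\int z^2e\,dz\Big)^2\le\int|e|\,dz\int z^4|e|\,dz\le\frac CI\,\dtv(Z^2,\cN^2).
\]
Thus $\dtv(Z^2,\cN^2)\ge c/I$.
\end{proof}

\begin{remark}
For the wave equation in dimension $d$ with $T$ fixed, Theorem \ref{general} shows that $Y$ approaches the normal law at the exact rate $N^{-1}$ if $d\le2$ and $N^{-1/2-1/d}$ if $d\ge3$. In \eqref{EY}, the even term dominates for $d=1$, the odd term dominates for $d\ge3$, and both contribute for $d=2$.
\end{remark}

\appendix

\section{Proofs of the technical lemmas}\label{app-proofs}

\begin{proof}[Proof of Lemma \ref{singular}]
Complexification does not change singular values. Let $\mathcal A=1+\omega^{-2}\partial_t^2$. The functions $K_\omega f$ and $K_\omega^*f$ solve $\mathcal A\varphi=f$ with zero Cauchy data at $0$ and at $1$, respectively. Hence, for $\varphi\in C_c^\infty((0,1))$,
\[
K_\omega\mathcal A\varphi=K_\omega^*\mathcal A\varphi=\varphi,\qquad A_\omega(a,b)\mathcal A^2\varphi=b\varphi-a\mathcal A\varphi .
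\]
Fix a real nonzero $\psi\in C_c^\infty((0,1))$. For $0\le j<n$, put $\psi_j(t)=\psi(nt-j)$ and $\varphi_j=e^{i\omega t}\psi_j$. These functions have disjoint supports, and
\[
\mathcal A\varphi_j=e^{i\omega t}\big(\omega^{-2}\psi_j''+2i\omega^{-1}\psi_j'\big).
\]
Thus $\|\mathcal A\varphi_j\|\le C(n^2\omega^{-2}+n\omega^{-1})\|\varphi_j\|$. The max-min principle on the span of the $\mathcal A\varphi_j$ gives the first inequality.

For the second, recall that $\omega^{-4}+\omega^{-2}\asymp1/\iota(\omega)$. The functions $\psi_j$ and $\psi_j''$ are linearly independent, because $\psi_j$ has compact support. Separating real and imaginary parts, we get
\[
\|b\varphi_j-a\mathcal A\varphi_j\|^2=\|b\psi_j-a\omega^{-2}\psi_j''\|^2+4a^2\omega^{-2}\|\psi_j'\|^2\ge c_n\big(b^2+a^2/\iota(\omega)\big).
\]
Also $\|\mathcal A^2\varphi_j\|\le C_n(\omega^{-2}+\omega^{-1})^2\le C_n/\iota(\omega)$. The max-min principle on the span of the $\mathcal A^2\varphi_j$ completes the proof.
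\end{proof}

\begin{proof}[Proof of Lemma \ref{smooth}]
Let $\widetilde U=(U-1)/r$. Both $X$ and $\widetilde U$ lie in the second chaos and have bounded variance. Apply \eqref{charf} and Lemma \ref{singular} with $a=\xi/\sqrt I$ and $b=\zeta/(rI)$. For every $l\ge1$,
\[
\big|\bE e^{i(\xi X+\zeta\widetilde U)}\big|\le\prod_{k=1}^N\Big(1+4c_l\Big(\xi^2\rho_k+\zeta^2\frac{\rho_k^2}{r^2}\Big)\Big)^{-l/4}\le\big(1+4c_l(\xi^2+\zeta^2)\big)^{-l/4}.
\]
By Lemma \ref{weighted} and \eqref{hyper}, each function $\bE[GX^{j_1}\widetilde U^{j_2}e^{i(\xi X+\zeta\widetilde U)}]$ is then bounded by $C_{n,j_1,j_2,l}\|G\|_{L^2}(1+\xi^2+\zeta^2)^{-l}$, for every $l$. So the measure $\bE[G\mathbf 1_{\cdot}(X,\widetilde U)]$ has a density $\widetilde\pi(x,s)$ in the Schwartz class. Each Schwartz seminorm of $\widetilde\pi$ is at most $\|G\|_{L^2}$ times a constant depending only on $n$ and the seminorm.

With $q=1+rs$, the integral to be bounded is $\iint_{q>0}|\partial_x^j\widetilde\pi(x,s)|\,\varpi(x,q)^m\,dx\,ds$. Where $q\ge1/2$, we have $\varpi\le C(1+|x|+|s|)$, which suffices.

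Where $0<q<1/2$, we have $s<-1/(2r)$, and so $s+1/r=q/r\le2q|s|$. Since $U\ge0$, the smooth function $\widetilde\pi$ vanishes for $s\le-1/r$. Taylor's formula at $-1/r$ gives, for every $l$,
\[
|\partial_x^j\widetilde\pi(x,s)|\le(2q|s|)^m\sup_{s'\le s}|\partial_x^j\partial_s^m\widetilde\pi(x,s')|\le C_{n,j,m,l}\|G\|_{L^2}\,q^m(1+|x|+|s|)^{-l}.
\]
The factor $q^m$ cancels the singularity of $\varpi^m$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tame}]
Tameness of $\partial_z$ and of the multiplications follows from the definition and the identity $z\partial_z^jF=\partial_z^j(zF)-j\partial_z^{j-1}F$. For $\pm z\ge0$,
\[
\sR F(z,q)=\pm\int_0^\infty\big(F(z\pm t,q)-\Pi F(q)\big)e^{-|z|t-t^2/2}\,dt .
\]
So $|F|\le\varpi^m$ implies $|\sR F|\le C_m\varpi^m$, and $\sR$ commutes with $\partial_q$. Since $\partial_z\sR F=z\sR F-F+\Pi F$, the operator $\sR$ preserves tempered functions. From $\sR\delta F=F$ we get $\sR\partial_zF=\sR(zF)-F$, and therefore
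\[
\sR\partial_z^jF=\sR\partial_z^{j-1}(zF)-(j-1)\sR\partial_z^{j-2}F-\partial_z^{j-1}F,\qquad j\ge1 .
\]
Induction on $j$ shows that $\sR$ is tame.

For \eqref{duality}, integrate by parts in $x$:
\[
\bE[G\,\partial_z^jF(Z,U)]=(-1)^j\iint q^{j/2}F(x/\sqrt q,q)\,\partial_x^j\pi_G(x,q)\,dx\,dq .
\]
Since $\varpi(x/\sqrt q,q)\le C\varpi(x,q)^2$, Lemma \ref{smooth} gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mean}]
Jensen's inequality and Lemma \ref{smooth} give $1\le\bE U^{-1/2}\le C$, that is, $\bE Q^{-1/2}\asymp I^{-1/2}$. The variables $U^{-1/2}$ and $PU^{-3/2}$ are bounded in $L^2$, hence uniformly integrable. By passing to subsequences, it is enough to treat two cases.

If $N\to\infty$, with $T\ge T_0$ varying arbitrarily, Lemma \ref{moments} shows that $(U,P)\to(1,2)$ in probability. Then $\bE U^{-1/2}\to1$, and \eqref{mu} gives $\mu\sqrt I\to1/2$.

Now fix $N$ and let $T\to\infty$. A planar Brownian motion appears in the limit, as in \cite{LinL}. After rescaling to $[0,1]$, a mode with frequency $\omega$ is
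\[
\eta(t)=\omega\operatorname{Im}\big(e^{i\omega(t-1)}\zeta(t)\big),\qquad \zeta(t)=\int_0^te^{i\omega(1-s)}\,dw(s).
\]
The Gaussian processes $\zeta$ are tight in $C([0,1])$, because $\bE|\zeta(t)-\zeta(s)|^2=|t-s|$. Their covariances show that $\zeta$ converges in distribution to $\mathbf B/\sqrt2$ as $\omega\to\infty$, where $\mathbf B$ is a standard planar Brownian motion. We have
\[
\omega^{-2}\int_0^1\eta^2\,dt=\frac12\int_0^1|\zeta|^2\,dt-\frac12\operatorname{Re}\int_0^1e^{2i\omega(t-1)}\zeta^2\,dt .
\]
The last term tends to zero in probability, since the Riemann--Lebesgue lemma holds uniformly on compact subsets of $C([0,1])$. Consequently, with independent copies $\mathbf B_k$,
\[
(U,P)\longrightarrow\sum_{k=1}^N\frac{\nu_k^2}{\nu_1^2+\dots+\nu_N^2}\Big(\int_0^1|\mathbf B_k|^2\,dt,\ 2(\operatorname{Im}\mathbf B_k(1))^2\Big)
\]
in distribution. This proves the first claim.

Write $Q(T)=Q_{N,T}$. By uniform integrability, $\bE Q(T)^{-1/2}\sim c_1/T$ and $\bE[Q'(T)Q(T)^{-3/2}]\sim c_2/T^2$ for some $c_1,c_2>0$. The identity
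\[
\bE Q(T)^{-1/2}=\frac12\int_T^\infty\bE\big[Q'(t)Q(t)^{-3/2}\big]\,dt
\]
forces $c_2=2c_1$. By \eqref{mu}, $T\mu\to c_1-c_2/4=c_1/2$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{second}]
For a tempered function $\psi$ of $q$ alone, put
\[
\Lambda(\psi)=I\,\bE[\sS^2\psi]=\bE[(M^2-Q)\psi(U)].
\]
We must compute $\Lambda(1/q)=I(\bE Z^2-1)$. By \eqref{S2}, $|\Lambda(\psi)|\le C\sum_{j\le4}\|\psi^{(j)}(U)\|_{L^2}$. Let $\psi_0(q)=\sum_{j=0}^4(1-q)^j$. Since $1/q-\psi_0=(1-q)^5/q$, Lemmas \ref{moments} and \ref{smooth} give $\Lambda(1/q)=\Lambda(\psi_0)+O(r)$.

Let $\psi$ be a polynomial. By \eqref{LR}, the first two derivatives of $\theta\mapsto\bE_{\theta\lambda}\psi(U)$ at $\theta=1$ are $\sqrt I\,\bE[\sS\psi]$ and $\Lambda(\psi)$. Differentiation is justified because $M$ has exponential moments near the origin. Now apply Proposition \ref{stein} to the $k$-th mode alone. It shows that the first four moments of $Q_k/I_k$ under $\bP_{\theta\lambda}$, together with their first two derivatives, are $O(1)$ at $\theta=1$.

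By independence, $m(\theta)=\bE_{\theta\lambda}U$ and its first two derivatives are $O(1)$ at $\theta=1$. Likewise, the cumulants of $U$ of orders $2,3,4$ and their first two derivatives are $O(r^2)$ there. Writing moments in terms of cumulants, and using $m(1)=1$, we obtain
\[
\Lambda(\psi_0)=(\psi_0\circ m)''(1)+O(r^2)=(1/m)''(1)+O(r^2).
\]
Since $\omega_k\in\pi\mathbb N$, we have $4I=\sum\omega_k^2$ and, as $\theta\to1$,
\[
m(\theta)=\frac1{4I\theta^2}\sum_k\big(\theta\omega_k^2-\sin^2(\sqrt\theta\,\omega_k)\big)=\frac1\theta-\frac{(\theta-1)^2}4+o\big((\theta-1)^2\big).
\]
Hence $(1/m)''(1)=1/2$.
\end{proof}

\section{Elements of Wiener chaos}\label{app-chaos}

The following facts can be found in \cite[Chapter 2]{NP} and \cite[Chapters 5 and 6]{Ja}. Let $W(h)$ be an isonormal Gaussian process, with multiple integrals $\mathbb I_n$. The product of an element of $\cC_n$ and an element of $\cC_m$ belongs to $\cC_{n+m}$. By hypercontractivity,
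\begin{equation}\label{hyper}
\|G\|_{L^p}\le C_{n,p}\|G\|_{L^1},\qquad G\in\cC_n,\quad 1\le p<\infty .
\end{equation}
Let $F$ be the double integral of a real symmetric kernel with eigenvalues $a_j$ and orthonormal eigenvectors $e_j$. Then $F=\sum_ja_j(W(e_j)^2-1)$, $\Var F=2\sum_ja_j^2$, and
\begin{equation}\label{charf}
|\bE e^{iF}|=\prod_j(1+4a_j^2)^{-1/4}.
\end{equation}
For a quadratic form $R=\sum_ja_jW(e_j)^2$ with summable $a_j\ge0$, the cumulants satisfy
\begin{equation}\label{cumul}
\kappa_n(R)=2^{n-1}(n-1)!\sum_ja_j^n\le2^{n-1}(n-1)!\,(\bE R)^n .
\end{equation}
Deducing smoothness of densities from \eqref{charf} is classical. We need the following weighted version.

\begin{lemma}\label{weighted}
For $F$ as above and $G\in\cC_n$,
\[
|\bE[Ge^{iF}]|\le\|G\|_{L^2}\,|\bE e^{iF}|\sum_{0\le m\le n/2}(2\Var F)^{m/2}.
\]
\end{lemma}

\begin{proof}
Let $\alpha=\sum_j\frac{ia_j}{1-2ia_j}\,e_j\otimes e_j$. A Gaussian integration gives
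\[
\bE\big[e^{iF}e^{W(h)-\|h\|^2/2}\big]=\bE[e^{iF}]\,\exp\langle\alpha,h\otimes h\rangle .
\]
So the chaos expansion of $e^{iF}$ is $\bE[e^{iF}]\sum_m\mathbb I_{2m}(\alpha^{\otimes m})/m!$. Only the terms with $2m\le n$ contribute to $\bE[Ge^{iF}]$, and
\[
\frac{\|\mathbb I_{2m}(\alpha^{\otimes m})\|_{L^2}}{m!}\le\frac{\sqrt{(2m)!}}{m!}\|\alpha\|^m\le(2\|\alpha\|)^m\le(2\Var F)^{m/2}.\qedhere
\]
\end{proof}

\end{document}
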